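# The Limits of Signal Inclusion for Polygenic Traits With Arbitrary Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order in the exponent, how short a pre-screening list can be while retaining a given proportion of the causal loci. The design has $m$ independent loci in $s$ equal windows. Loci within a window are identically distributed, and one of them is causal. Both $s$ and $m/s$ diverge, and the sample size $n$ has order $s\log(m/s)$. The trait model is known but otherwise arbitrary, subject to a moment bound and a polygenicity condition: any $o(s)$ causal loci carry vanishing information. Each causal locus has an exponent given by two submodular minimizations. Up to arbitrarily small slack in $n$ and $x$, a list of length $s(m/s)^x$ can capture almost all causal loci with exponent below $x$, and almost no others. For identically distributed loci, the lower bound persists without windows. It is then attained for symmetric traits. It is also attained, without knowing the effects, for additive traits with bounded genotypes, effects of size $O(s^{-1/2})$ and Gaussian noise. The formula can fail without polygenicity.

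## 1 Introduction

A genome-wide study of a complex trait often starts by reducing the loci to a list that later analyses can handle. A causal locus left off this list is lost to all of them. Jeng, Zhang and Tzeng (2018) measured the risk by the signal missing rate (SMR), the probability of losing more than a fraction $\epsilon$ of the signals. They controlled it by choosing a cut-off along the ranked marginal $p$-values. Cai and Sun (2017) and Jeng et al. (2024) studied related criteria, also starting from one statistic per variable.

These methods decide where to stop along a ranking. They leave open how short the list could be if the genotypes and the trait were used in the best possible way. Adjusting for strong loci reduces the noise that hides weak ones, and interacting loci can be informative together when neither is informative alone. Both effects matter for pre-screening, since the list is meant for studying joint mechanisms.

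This paper answers the question without a parametric model for the trait, in the windowed design and under the two conditions of Section 2.1. Let $X_T$ be the genotypes at a set $T$ of causal loci, and put

$$F(T)=|T|-\frac{n\,I(X_T;Y)}{\log(m/s)},\qquad \lambda_j=\min_{T\ni j}F(T)-\min_T F(T).$$

Up to small slack, and apart from $o(s)$ loci, the $j$th causal locus enters the best list when its length reaches $s(m/s)^{\lambda_j}$. The result allows discrete genotypes, binary traits, unequal effects and interactions of any order. It holds for any relative growth of $s$ and $m/s$.

The closest earlier work treats sparse recovery as decoding over a multiple-access channel (Malyutov, 1978; Aksoylar et al., 2017; Scarlett and Cevher, 2017a). For a fixed number of users, minimizing a function such as $F$ gives the decodable users and the output entropy (Motahari and Khandani, 2011; Bandemer et al., 2015). Our Lemma A.3 extends that calculation to growing $s$.

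Sharp results for growing $s$ concern particular classes of models. Reeves et al. (2019) proved an all-or-nothing transition for Gaussian linear regression with $s\le m^{1/2-\delta}$ and large signal-to-noise ratio. Luneau et al. (2020) treated generalized linear models with Gaussian design and $s/m\asymp m^{-\eta}$, $\eta<1/9$. Niles-Weed and Zadik (2023) treated noiseless discrete channels, and Lee et al. (2025) gave a variational formula for planted subgraphs. Those results describe what can be recovered. Signal inclusion also depends on how well the *unrecoverable* loci can be ranked. List decoding for group testing was studied by Scarlett and Cevher (2017b).

The main difficulty is one of scale. Random coding gives the posterior entropy up to an error $o(n)$, while the rank of one locus depends on a quantity of order $n/s$. We bridge the two scales by proving that information is nearly additive over sparse random collections of loci. Under polygenicity, it follows that revealing or misidentifying $o(s)$ loci barely changes the evidence for most of the others. Without polygenicity, the formula can be false.

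Section 2 states the results. Section 3 works out examples, and Section 4 discusses the limitations. Proofs are in the Appendix.

## 2 Signal Inclusion for General Polygenic Traits

### 2.1 Model and signal missing rate

There are $m=sN$ independent loci, arranged in $s$ windows of size $N$. Loci in window $j$ have a common law $\mu_j$ on a standard Borel space. A locus may be one variant, or a block of variants with arbitrary internal dependence. The causal position $\theta_j$ in window $j$ is uniform on $[N]=\{1,\dots,N\}$, independently across windows and of the genotypes.

The trait $Y$ is drawn from a known conditional law given the causal genotypes $X=(X_1,\dots,X_s)$. The data $\mathcal D$ consist of all genotypes and traits of $n$ individuals, who are independent given $\theta$. The laws may change with $m$. Write $L=\log N$ and assume

$$s\to\infty,\qquad N\to\infty,\qquad n\asymp sL. \tag{2.1}$$

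For a possibly randomized list of loci, let $FN$ be the number of causal loci that it omits. Its signal missing rate is $SMR^\epsilon=P(FN/s>\epsilon)$.

Let $\ell(x,y)$ be the density of $(X,Y)$ relative to the product of the laws of $X$ and $Y$. For $A,T\subseteq[s]$, write $I(T)=I(X_T;Y)$ for the mutual information in one individual, and $I(A\mid T)=I(A\cup T)-I(T)$. We impose two conditions. First, for constants $a\in(0,1)$ and $C$,

$$E\,\ell(X,Y)^a\le C. \tag{2.2}$$

Second, the trait is *polygenic*:

$$\max_{|D|\le d}I(D\mid[s]\setminus D)\to0\quad\text{whenever } d=o(s). \tag{2.3}$$

Condition (2.2) holds if $Y$ takes a bounded number of values, because $\ell\le1/P_Y(Y)$.

It also holds for $Y=f(X)+\sigma Z$, with $Z$ standard normal, $\sigma$ bounded below and $\operatorname{Var}Y$ bounded. Indeed, $E\ell^{1/4}\le C\int p_Y^{3/4}\le C$ by Hölder's inequality. For such a trait,
$$I(D\mid[s]\setminus D)\le E\operatorname{Var}(f\mid X_{[s]\setminus D})/(2\sigma^2).$$
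Thus (2.3) holds when any $o(s)$ loci account for vanishing variance. Both conditions pass to functions of $Y$, including disease status in a liability threshold model.

### 2.2 Inclusion exponents and the shortest list

Since the $X_j$ are independent, $I$ is nondecreasing and supermodular. To simplify later calculations, we allow $I$ to be replaced by an approximation.

A *packing outside $T$* is a family $\mathcal A$ of disjoint nonempty subsets of $[s]\setminus T$. It is a *$K$-packing* if its members have size at most $K$. Call a nondecreasing supermodular $J$ an *information function* if, for every fixed $K$,

$$\max_T|J(T)-I(T)|\to0,\qquad \max_{T,\mathcal A}\sum_{A\in\mathcal A}|J(A\mid T)-I(A\mid T)|\to0, \tag{2.4}$$

where $\mathcal A$ ranges over $K$-packings outside $T$. The choice $J=I$ is always allowed. For real $u>0$, define

$$F_u(T)=|T|-\frac uL J(T),\qquad \lambda_j(u)=\min_{T\ni j}F_u(T)-\min_TF_u(T).$$

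We call $\lambda_j(u)\in[0,1]$ the *inclusion exponent* of locus $j$, and any minimizer of $F_u$ a *core* at sample size $u$. Finally, put

$$G_u(x)=s^{-1}\#\{j:\lambda_j(u)>x\}.$$

**Theorem 2.1.** *Consider the model of Section 2.1 under (2.1)–(2.3), with any information function. Fix $x\in[0,1]$ and $\zeta\in(0,1)$.*

*(a) Every list of length at most $sN^x$ satisfies*
$$FN/s\ge G_{(1+\zeta)n}(x+\zeta)-o_P(1).$$

*(b) The $\lfloor sN^x\rfloor$ loci with the largest posterior probabilities of being causal satisfy*
$$FN/s\le G_{(1-\zeta)n}(x-\zeta)+o_P(1).$$

*(c) Let $T_-$ and $T_+$ be cores at $(1-\zeta)n$ and $(1+\zeta)n$. Some list of length $|T_-|$ contains all but $o_P(s)$ of the causal loci in $T_-$. Every list of length at most $sN^{o(1)}$ contains only $o_P(s)$ causal loci outside $T_+$.*

In particular, if $\epsilon<\liminf G_{(1+\zeta)n}(x+\zeta)$, then every list of length at most $sN^x$ has $SMR^\epsilon\to1$. If $\epsilon>\limsup G_{(1-\zeta)n}(x-\zeta)$, the list in (b) has $SMR^\epsilon\to0$. One ranking serves all $\epsilon$. The slack in $n$ accommodates jumps in the exponents.

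The proof also describes how to attain the bound. First identify the core approximately. Then, for each remaining locus, scan a bounded number of windows jointly while adjusting for the core. Each additional window costs one unit of $F$, and is worth scanning if it brings more than $L/n$ in information.

The cut-off can be chosen from the data. Stop along the posterior ranking at the first $\hat k$ for which $P(FN/s>\epsilon\mid\mathcal D)\le\alpha$. Then $SMR^\epsilon\le\alpha$ at every sample size. If the top $k$ loci have $SMR^\epsilon\to0$, Markov's inequality gives $P(\hat k\le k)\to1$ for fixed $\alpha>0$.

### 2.3 Exponents from variance components

Consider a quantitative trait

$$Y=\sum_{e\in\mathcal H}f_e(X_e)+\sigma Z,\qquad \operatorname{Var}Y=1,\quad \sigma^2\ge c>0. \tag{2.5}$$

Here $Z$ is independent standard normal noise, $\mathcal H$ is a family of nonempty subsets of $[s]$, and each $f_e$ has mean zero in each argument separately. Singletons are main effects and larger sets are interactions. Let $h^2(T)=\sum_{e\subseteq T}\operatorname{Var}f_e$.

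**Proposition 2.2.** *Assume (2.1). In (2.5), suppose that $|e|\le C$, $|f_e|\le C/\sqrt s$, and each $j$ lies in at most $C$ members of $\mathcal H$. Then (2.2) and (2.3) hold, and*
$$J(T)=-\tfrac12\log\{1-h^2(T)\}$$
*is an information function.*

For these traits, the limits of signal inclusion depend only on the variance components.

### 2.4 Signal inclusion without windows

In the *unwindowed design*, all $m=sN$ loci have the same law, and the $s$ causal roles are assigned to distinct loci uniformly at random. Reveal a uniformly chosen partition into $s$ equal windows, with the $j$th causal locus in window $j$. This produces the model of Section 2.1. Hence the lower bounds of Theorem 2.1 hold in the unwindowed design, whether or not the trait model is known. They are attained in the following two cases.

**Corollary 2.3.** *In the unwindowed design, assume (2.1)–(2.3). Suppose that the known law of $Y$ given $X$ is symmetric in $X_1,\dots,X_s$. Put $n^*=sL/I(X;Y)$, and fix $c,\epsilon,\alpha\in(0,1)$.*

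*If $n\le(1-c)n^*$, the smallest list length that permits $SMR^\epsilon\le\alpha$ is*
$$m\,e^{-nI(X_1;Y)}N^{o(1)}.$$
*Ranking by single-locus likelihood ratios attains this exponent. If $n\ge(1+c)n^*$, some list of length $s$ has $FN=o_P(s)$.*

This covers equal-effect linear, logistic and liability threshold models with bounded signal-to-noise ratio. It also covers Bernoulli group testing with inclusion probability of order $1/s$.

The second case allows unequal and unknown effects. Write $\mathbf X$ for the $n\times m$ genotype matrix, $\mathbf X_v$ for its columns, and $\mathbf Y$ for the trait vector. With $c$ as in (2.5), choose $(\hat B,\hat b)$ to minimize

$$\frac n2\log\max\Big\{\frac{\|\mathbf Y-\mathbf Xb\|^2}{n},\frac c2\Big\}+\Big(1+\frac\zeta3\Big)|B|\log\frac{em}{|B|} \tag{2.6}$$

over sets $B$ and vectors $b$ supported on $B$ with $\|b\|\le1$. The penalty is zero for $B=\emptyset$. Rank $\hat B$ first, and rank the remaining loci by $|\mathbf X_v^\top(\mathbf Y-\mathbf X\hat b)|$. This combines minimum description length fitting (Barron and Cover, 1991) with residual screening (Fan and Lv, 2008).

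**Theorem 2.4.** *In the unwindowed design, assume (2.1). Let the genotypes be uniformly bounded, with mean zero and variance one. Let (2.5) hold with only main effects $\beta_jX_j$, where $|\beta_j|\le C/\sqrt s$. Then the ranking above satisfies the bound of Theorem 2.1(b), with $J$ as in Proposition 2.2.*

The ranking uses neither $s$ nor the effects.

## 3 Examples

**Example 1: additive effects.** In the setting of Theorem 2.4, a core $T$ consists of the largest effects. Up to the slack in the sample size, a locus outside it has exponent

$$1-\frac{n\beta_j^2}{2L\{1-h^2(T)\}};$$

see (A.10). Relative to its single-locus information, joint analysis multiplies the sample size for a weak locus by $1/\{1-h^2(T)\}$. No procedure gains more in the exponent.

**Example 2: interacting pairs.** In Proposition 2.2, divide the causal loci into $s/2$ pairs, and let the total heritability be $h^2$. Give each main effect variance $(1-\vartheta)h^2/s$ and each pair interaction variance $2\vartheta h^2/s$. Put

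$$r=\frac{nh^2}{2sL},\qquad r_*=\frac{h^2}{-\log(1-h^2)}.$$

A set with $k$ unpaired loci and $l$ complete pairs has

$$F_n=k+2l+\frac{rs}{h^2}\log\Big[1-\frac{h^2\{(1-\vartheta)k+2l\}}s\Big].$$

This is concave in $(k,l)$, so the minimum over nonempty sets occurs at $(1,0)$, $(0,1)$, $(s/2,0)$ or $(0,s/2)$. The last value is $s(1-r/r_*)$, and the third is at least half of it. For fixed $r$, therefore,

$$\lambda_j=\begin{cases}\min\{1-r(1-\vartheta),\ 2-2r\}+o(1),&r<r_*,\\ 0,&r>r_*.\end{cases}$$

Table 1 shows the purely epistatic case with $h^2=1/2$. In the middle phase there are no main effects and the core is empty, yet the genome can be shortened by a power of $N$.

*Table 1: Shortest list for $\vartheta=1$, $h^2=1/2$ and fixed $\epsilon,\alpha\in(0,1)$, up to a factor $N^{o(1)}$.*

| Sample size | Shortest list |
|---|---|
| $r\le 1/2$ | $m$ |
| $1/2<r<1/(2\log 2)$ | $sN^{2-2r}$ |
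| $r>1/(2\log 2)$ | $s$ |

**Example 3: a master switch.** Take $s+1$ windows, indexed from zero. Let $X_0$ be a uniform random sign and $X_1,\dots,X_s$ standard normal. Put

$$Y=X_0Y^\circ,\qquad Y^\circ=\frac1{\sqrt2}\Big(\frac1{\sqrt s}\sum_{j=1}^sX_j+Z\Big).$$

This trait satisfies (2.2) but violates (2.3).

**Proposition 3.1.** *In Example 3, let $s\ge N\to\infty$, $n=\lfloor2sL\rfloor$ and $J=I$. Then $\lambda_j(1.1n)=1-o(1)$ for every $j$. Nevertheless, some list of length $sN^{1/2+o(1)}$ has $FN=o_P(s)$.*

So Theorem 2.1(a) is false without (2.3). The switch can be located from the pooled evidence of loci that cannot themselves be identified.

## 4 Conclusion and Further Discussion

Under (2.1)–(2.3), a single submodular function determines the exponent of the shortest list that controls SMR in the windowed design. It accounts for the gain from strong loci, the gain from interactions, and the transition to recovery.

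Several questions remain. The general upper bound uses the windows and the trait model, and we removed the windows only in the two cases of Section 2.4. For a general interaction network, finding which loci interact may carry a further cost. Dependence is allowed within a locus but not between loci. The results determine exponents, and we do not claim that the optimal rankings can be computed in polynomial time. Finally, the ranking in Theorem 2.4 adapts to the effects, but we have not supplied an adaptive cut-off for it.

## Appendix

### A.1 Preliminaries

Constants $C$ may depend on the fixed parameters. A superscript $i$ denotes an individual, and a *column* is the vector of genotypes at one locus. By (2.1), $n/L\asymp s$ and $s=o(n)$.

Let $\ell_T$ be $\ell$ with the coordinates outside $T$ integrated out. Jensen's inequality gives $E\ell_T^a\le C$ and $E\ell_T^{-a}\le1$. Hence

$$\max_TE\exp(a|\log\ell_T|)\le C. \tag{A.1}$$

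Suppose that for each $T\subseteq[s]$ the variables $V_T^i$ are i.i.d. in $i$, with uniformly bounded sub-exponential norms. Bernstein's inequality and a union bound give, for $n_1\le n$,

$$E\max_T\Big|\sum_{i\le n_1}(V_T^i-EV_T^i)\Big|\le C(\sqrt{ns}+s)=o(n). \tag{A.2}$$

Write $P(\theta_j\mid O)$ for the posterior mass of the true position given an observation $O$. Let $Q$ be a probability vector computed from $O$ and independent randomness. Then $E\{Q(\theta_j)/P(\theta_j\mid O)\}\le1$, so

$$P\{Q(\theta_j)>y\,P(\theta_j\mid O)\}\le1/y. \tag{A.3}$$

Define the cost $\kappa_u(A\mid T)=F_u(A\cup T)-F_u(T)$. Call $T$ *$u$-closed* if all these costs are nonnegative. A core at $u$ is $u$-closed. Submodularity of $F_u$ gives, for $T\subseteq T'$,

$$\kappa_u(A\mid T')\le\kappa_u(A\mid T)-\kappa_u(A\cap T'\mid T). \tag{A.4}$$

It also gives $\kappa_u(A\mid T)\le F_u(A)-F_u(A\cap T)$. Thus, for every $T$,

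$$\min_{A\ni j}\kappa_u(A\mid T)\le\lambda_j(u)\le1. \tag{A.5}$$

If $T$ is $u'$-closed and $u<u'$, then

$$\kappa_u(A\mid T)\ge(1-u/u')\,|A\setminus T|. \tag{A.6}$$

In that case the minimum in (A.5) is attained by a set of size at most $(1-u/u')^{-1}$.

### A.2 Additivity and stability of information

For $A$ disjoint from $T$, let $p_A^T=\ell_{T\cup A}/\ell_T$. This is the conditional density of $X_A$ given $(X_T,Y)$, relative to $\mu_A=\prod_{j\in A}\mu_j$. Write $p^{T,i}_A$ for this density in individual $i$. With $\operatorname{Ent}(p)=\int p\log p$, we have $I(A\mid T)=E\operatorname{Ent}(p_A^T)$.

**Lemma A.1.** *The following hold uniformly over $T$ and packings $\mathcal A$ outside $T$. Sums over $A$ run over $\mathcal A$.*

*(i) Keep each member of $\mathcal A$ independently with probability $\delta$, and let $R$ be the union of those kept. Then*
$$0\le\delta^{-1}E\,I(R\mid T)-\sum_AI(A\mid T)\le\omega(\delta),$$
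*where $\omega(\delta)\to0$ as $\delta\to0$, and $\omega$ depends only on the constants in (2.2).*

*(ii) $\sum_AE\int_{p_A^T>M}p_A^T\log p_A^T\to0$ as $M\to\infty$, uniformly in $m$.*

*(iii) For $n_1\le n$,*
$$\sum_AE\Big|\sum_{i\le n_1}\log p_A^{T,i}(X_A^i)-n_1I(A\mid T)\Big|=o(n).$$

*(iv) If $d=o(s)$, then uniformly over $D\subseteq T$ with $|D|\le d$,*
$$\sum_A\{I(A\mid T)-I(A\mid T\setminus D)\}=o(1).$$

*Proof.* Condition on $(X_T,Y)$ and regard each $X_A$ as one coordinate. Let $f$ be their joint conditional density, with marginals $f_A$ and $f_R$. The entropy of a marginal relative to a product measure is supermodular. The chain rule therefore gives

$$\sum_A\operatorname{Ent}(f_A)\le\operatorname{Ent}(f),\qquad E_R\operatorname{Ent}(f_R)\le\delta\operatorname{Ent}(f). \tag{A.7}$$

These standard inequalities hold for any density; see Galicza and Pete (2024) for related bounds on random subsets. The first, applied to $f_R$, proves the lower bound in (i).

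*Step 1: truncation.* Fix $M\ge3$ and put
$$w=\int_{f>M}f,\qquad f^*=f1_{\{f>M\}}/w,\qquad g=f1_{\{f\le M\}}+w.$$
Take $f^*=1$ if $w=0$. Then $g$ is a density bounded by $M+1$, and $f-g=v$, where $v=w(f^*-1)$. Set
$$t=w\operatorname{Ent}(f^*)=\int_{f>M}f\log f+w\log(1/w).$$
By (A.1), $\log f$ has uniformly bounded sub-exponential norm under the joint law. Hence $Et\to0$ uniformly as $M\to\infty$.

Let $\varphi(y)=(1+y)\log(1+y)-y$, so that $\operatorname{Ent}(p)=\int\varphi(p-1)$. Convexity and (A.7), applied to $f^*$, give
$$\sum_A\int\varphi(v_A)\le t,\qquad E_R\int\varphi(v_R)\le\delta t.$$
Where $f_A>2M+2$ we have $v_A\ge f_A/2$, and so $f_A\log f_A\le C\varphi(v_A)$. This proves (ii).

For $\xi\in(0,1)$ and $y,y',z\ge-1$ with $|y-y'|=|z|$, we claim that

$$\varphi(y)\le(1+\xi)\varphi(y')+C_\xi\varphi(z). \tag{A.8}$$

Let $\psi(y)=|y|\log(1+|y|)$. The ratio $\varphi/\psi$ extends to a positive continuous function on $[-1,\infty]$, and $\psi(by)\le b^2\psi(y)$ for $b\ge1$. If $|z|\le c_\xi|y'|$ with $c_\xi$ small, the first term in (A.8) therefore suffices. Otherwise $|y|\le(1+1/c_\xi)|z|$, and the second term suffices.

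*Step 2: bounded densities.* The Hoeffding decomposition gives $g_R-1=U+H$, where
$$U=\sum_A1_{\{A\subseteq R\}}(g_A-1)$$
and $H$ collects the components of order at least two. In this step, expectations are over $R$ and the product measure. Orthogonality gives
$$EU^2\le E(U+H)^2\le\delta(M+1),\qquad EH^2\le\delta^2(M+1).$$

Choose $\tilde\varphi(y)=y^2\chi(y)$, with $\chi$ smooth and compactly supported, so that $|\varphi-\tilde\varphi|\le\xi y^2/(2M+2)$ on $[-1,M]$. Then
$$E|\tilde\varphi(U+H)-\tilde\varphi(U)|\le C_{\xi,M}E(|UH|+H^2)\le C_{\xi,M}\delta^{3/2}.$$
For independent centered $V,V'$, a first-order Taylor expansion in each variable gives
$$|E\tilde\varphi(V+V')-E\tilde\varphi(V)-E\tilde\varphi(V')|\le\tfrac14\|\tilde\varphi^{(4)}\|_\infty EV^2\,EV'^2.$$
Apply this successively to the independent summands of $U$. The total error is at most $C_{\xi,M}\delta^2$. Consequently,
$$\delta^{-1}E_R\operatorname{Ent}(g_R)\le\sum_A\operatorname{Ent}(g_A)+\xi+C_{\xi,M}\sqrt\delta.$$

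*Step 3: conclusion.* Use (A.8) to pass from $f_R$ to $g_R$, and from $g_A$ back to $f_A$. Averaging over $(X_T,Y)$ gives
$$\delta^{-1}E\,I(R\mid T)\le(1+\xi)^2\sum_AI(A\mid T)+2\xi+C_\xi Et+C_{\xi,M}\sqrt\delta.$$
Here $\sum_AI(A\mid T)\le I([s])\le C$. Choose $\xi$ small, then $M$ large, then $\delta$ small. This proves (i).

For (iii), split each summand according to whether $p_A^T\le M$. On $[0,M]$ we have $p\log^2p\le C_M\varphi(p-1)$. The centered truncated parts thus contribute at most
$$\sum_A\sqrt{C_Mn\,I(A\mid T)}\le C_M\sqrt{ns}=o(n).$$
The remaining parts are controlled by (ii).

For (iv), supermodularity gives $I(R\mid T)\le I(R\mid T\setminus D)+I(D\mid[s]\setminus D)$. By (i), the sum in (iv) is at most
$$\omega(\delta)+\delta^{-1}I(D\mid[s]\setminus D).$$
Apply (2.3), and then let $\delta\to0$. ∎

By (2.4), parts (iii) and (iv) also hold for $J$ and $K$-packings, with $K$ fixed.

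The next lemma shows that the sets achieving the exponents can mostly avoid any prescribed $o(s)$ loci.

**Lemma A.2.** *Fix $K$, and let $u\asymp n$ and $d=o(s)$. There is a sequence $\xi_m\to0$ such that, for all $T$ and all $D$ with $|D|\le d$, some $D'\supseteq D$ with $|D'|\le\xi_ms$ has the following property.*

*Suppose that $T^\circ$ is $u$-closed, $T\subseteq T^\circ\subseteq T\cup D$, $j\notin T\cup D'$, and $j\in A$ with $|A|\le K$. Then some $A'$ with $j\in A'\subseteq A\setminus(T\cup D)$ satisfies*
$$\kappa_u(A'\mid T)\le\kappa_u(A\mid T^\circ)+\xi_m.$$

*Proof.* Set $T_0=T\cup D$, and suppose that $|T_l\setminus T|=o(s)$. By Lemma A.1(iv), there is a positive $\eta_l=o(1)$ such that every $K$-packing outside $T_l$ satisfies
$$\sum_B\{\kappa_u(B\mid T)-\kappa_u(B\mid T_l)\}\le\eta_l^2s.$$
Call a set $B$ outside $T_l$ *bad* if $|B|\le K$ and its summand exceeds $\eta_l$. A maximal packing of bad sets has at most $\eta_ls$ members. Add their union to $T_l$ to obtain $T_{l+1}$. Every bad set meets $T_{l+1}$.

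After $K$ steps, put $D'=D\cup(T_K\setminus T)$. Its size is $o(s)$, uniformly in $T$ and $D$.

The $K+1$ nested sets $A\setminus T_l$ all contain $j$ and have size at most $K$. Two consecutive ones coincide, say $A'=A\setminus T_l=A\setminus T_{l+1}$. This set is not bad at step $l$. Therefore
$$\kappa_u(A'\mid T)\le\kappa_u(A\mid T_l)+\eta_l\le\kappa_u(A\mid T^\circ)+\eta_l,$$
by (A.4) and the closedness of $T^\circ$. ∎

### A.3 Posterior entropy and recovery of the core

Let $O_T$ consist of the traits and all columns in the windows indexed by $T$.

**Lemma A.3.** *(i) Uniformly in $D\subseteq[s]$,*
$$H(\theta\mid\mathcal D,\theta_D)=L\Big\{F_n([s])-\min_{U\supseteq D}F_n(U)\Big\}+o(n).$$

*(ii) Let $T$ be a core at $u\le(1-c)n$, with $c>0$ fixed. A draw $\hat\theta$ from the law of $\theta_T$ given $O_T$ differs from $\theta_T$ in $o_P(s)$ coordinates.*

*Proof.* Put $\iota_U=\sum_{i\le n}\log\ell_U(X_U^i,Y^i)$ and $\Delta=\max_U|\iota_U-nJ(U)|$. By (A.1), (A.2) and (2.4), $E\Delta=o(n)$.

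The posterior weight of a candidate $\theta'$ is proportional to the product of $\ell$ over individuals, evaluated at the columns $\theta'$. Suppose that $\theta'$ agrees with $\theta$ exactly on $U$. The mean of this weight over the noncausal columns is $e^{\iota_U}$, and there are at most $N^{s-|U|}$ such candidates. By Jensen's inequality,
$$H(\theta\mid\mathcal D,\theta_D)\le E\log\sum_{U\supseteq D}N^{s-|U|}e^{\iota_U-\iota_{[s]}}.$$
This is the upper bound in (i), with error at most $s\log2+2E\Delta$.

For $U\supseteq D$, conditioning reduces entropy, so
$$H(\theta\mid\mathcal D,\theta_D)\ge H(\theta\mid\mathcal D,\theta_U)\ge(s-|U|)L-nI([s]\mid U).$$
The last step bounds the information in the traits, given the columns and $\theta_U$, by using $\prod_iP(Y^i\mid X_U^i)$ as the reference law. This proves (i).

For (ii), make the same calculation with $\ell_T$. Given the causal columns and traits, the probability that $\hat\theta$ agrees with $\theta_T$ exactly on $U\subseteq T$ is at most
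$$N^{|T\setminus U|}e^{\iota_U-\iota_T}\le\exp\{-cL|T\setminus U|+2\Delta\}.$$
Here we used $uJ(T\mid U)\ge L|T\setminus U|$. For fixed $\rho>0$, sum over the at most $2^s$ sets with $|T\setminus U|\ge\rho s$. The sum tends to zero in probability. ∎

### A.4 Scanning with an approximate core

**Lemma A.4.** *Let $n_1\le n$ be an integer with $n_1\asymp n$, and let $T$ be $n_1$-closed. Let $O$ be either $O_T$ or $(O_T,\theta_T)$. Suppose that a draw $\hat\theta$ from the law of $\theta_T$ given $O$ has $o_P(s)$ errors. Put $\Gamma_j=-L^{-1}\log P(\theta_j\mid\mathcal D,O)$. For fixed $K\ge1$ and $\xi>0$,*
$$\frac1s\sum_jP\Big\{\Gamma_j>\min_{A\ni j,\ |A|\le K}\kappa_{n_1}(A\mid T)+\xi\Big\}\to0.$$

*Proof.* Since $E\,P(\theta_j\mid O)=P(\hat\theta_j=\theta_j)$, the indices $j\in T$ are handled by (A.3). For the other indices, all sums and products over individuals run over $i\le n_1$.

*Step 1: errors in the core have little effect.* Fix a $K$-packing outside $T$. Write $p_A^i=p_A^{T,i}$, and let $q_A^i$ be the same conditional density evaluated at the columns $\hat\theta$. Let $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which is at most $\operatorname{KL}(p\|q)$. For $D\subseteq T$, put
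$$V_D=\sum_Ad^2(p_A^T,p_A^{T\setminus D}).$$
Then $EV_D\le\sum_A\{I(A\mid T)-I(A\mid T\setminus D)\}$. This is bounded, and it is $o(1)$ when $|D|=o(s)$.

By the triangle inequality and (A.7),
$$V_D\le2E\{\log(\ell/\ell_T)\mid X_T,Y\}+2E\{\log(\ell/\ell_{T\setminus D})\mid X_{T\setminus D},Y\}.$$
By (A.1), the $V_D$ have bounded sub-exponential norms. So (A.2) gives $E\sum_iV^i_{\hat D}=o(n)$ for the random error set $\hat D=\{j\in T:\hat\theta_j\ne\theta_j\}$.

Given $O$, the vectors $\theta_T$ and $\hat\theta$ are exchangeable. They give the same densities $p_A^{T\setminus\hat D,i}$. The last bound therefore also holds with $q_A^i$ in place of $p_A^i$, and the triangle inequality yields
$$E\sum_i\sum_Ad^2(p_A^i,q_A^i)=o(n).$$

*Step 2: a robust likelihood ratio.* For $M\ge3$, put $\tilde q=(1-1/M)q+1/M$. For any densities $p,q$,
$$\operatorname{KL}(p\|\tilde q)\le C\log M\,\{d^2(p,q)+\operatorname{Ent}(p)/M\}+2\int_{p>M}p\log p.$$
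To see this, use the integrand $p\log(p/\tilde q)-p+\tilde q$. Where $p\le M^2\tilde q$, it is at most $C(\log M)(\sqrt p-\sqrt{\tilde q})^2$. Elsewhere $p>M$, and it is at most $p\log(Mp)\le2p\log p$. Finally, convexity gives $d^2(p,\tilde q)\le d^2(p,q)+d^2(p,1)/M$.

Let $W_A=\prod_i\tilde q_A^i(X_A^i)$, with $W_\emptyset=1$. Given $(O,\theta,\hat\theta)$, the $X_A^i$ are independent with densities $p_A^i$. Also, $E_p|\log(p/q)|\le\operatorname{KL}(p\|q)+1$ for any two densities, and we apply this to the product densities. Combine these facts with Step 1 and Lemma A.1(ii)–(iii). If $M\to\infty$ slowly enough, then

$$\sum_AE\,|\log W_A-n_1J(A\mid T)|=o(n), \tag{A.9}$$

uniformly over $K$-packings outside $T$.

Choose $\eta\to0$ slowly, and take a maximal $K$-packing of sets whose summand in (A.9) exceeds $\eta L$. Its union $D$ has size $o(s)$. Every set of size at most $K$ outside $T\cup D$ has summand at most $\eta L$.

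*Step 3: the scan.* Fix such a set $A$. Give each position vector in $[N]^A$ the weight $\prod_i\tilde q_A^i$, evaluated at its columns. Let $\mathcal Z$ be the total weight. The marginal of $\tilde q_A^i$ on $B\subseteq A$ is $\tilde q_B^i$. Hence the mean of $\mathcal Z$ over the noncausal columns in these windows is at most
$$\sum_{B\subseteq A}N^{|A\setminus B|}W_B\le N^{|A|+o_P(1)}.$$
The inequality uses Step 2 and closedness, which gives $n_1J(B\mid T)\le|B|L$.

By Markov's inequality, the normalized weight of the true position vector satisfies
$$W_A/\mathcal Z\ge N^{-\kappa_{n_1}(A\mid T)-o_P(1)}.$$
Take the marginal for $j\in A$ and apply (A.3). This gives $\Gamma_j\le\kappa_{n_1}(A\mid T)+o_P(1)$, with probability bounds uniform in $A$.

Finally, apply Lemma A.2 with $T^\circ=T$. For all but $o(s)$ indices $j\notin T$, a minimizing set can be replaced by one outside $T\cup D$, at extra cost $o(1)$. ∎

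### A.5 Proof of Theorem 2.1

**Upper bounds.** Let $T$ be a core at $n_1=\lfloor(1-\zeta/2)n\rfloor$, and put $u=(1-\zeta)n$. By (A.5) and (A.6), each $j$ lies in a set $A$ of size at most $3/\zeta$ such that
$$\kappa_{n_1}(A\mid T)\le\kappa_u(A\mid T)\le\lambda_j(u).$$
Lemmas A.3(ii) and A.4, with $O=O_T$, show that
$$P(\theta_j\mid\mathcal D)\ge N^{-\lambda_j(u)-\zeta}$$
for all but $o_P(s)$ indices. The posterior probabilities of all loci sum to $s$, so at most $sN^x$ of them are at least $N^{-x}$. This proves (b). The first claim of (c) is Lemma A.3(ii).

**Lower bounds.** Let $T$ be a core at $(1+\zeta)n$, and reveal $\theta_T$ to the analyst. Define
$$\Gamma_j=-L^{-1}\log P(\theta_j\mid\mathcal D,\theta_T),\qquad \Lambda(D)=\min_{U\supseteq T\cup D}F_n(U)-F_n(T),$$
and write $\Lambda_j=\Lambda(\{j\})$. Then $\lambda_j((1+\zeta)n)\le\Lambda_j\le1$ and $\Lambda(D)\le|D|$. With $\zeta'=\zeta/(1+\zeta)$, (A.6) gives $\kappa_n(A\mid T)\ge\zeta'|A\setminus T|$. We show that $\Gamma_j$ is close to $\Lambda_j$ on average.

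Lemma A.3(i) and the chain rule give
$$H(\theta_D\mid\mathcal D,\theta_T)=L\Lambda(D)+o(n),$$
uniformly in $D$. Choose a positive integer $d=o(s)$ for which this error is $o(dL)$.

Draw $j_1,\dots,j_d$ independently and uniformly from $[s]$, and put $D_t=\{j_1,\dots,j_t\}$. Revealing a small random set of coordinates is a device used, for example, by Montanari (2008).

Set $U_0=T$, and let $U_t$ minimize $F_n$ over the supersets of $U_{t-1}\cup\{j_t\}$. Inductively, $U_t$ also minimizes $F_n$ over the supersets of $T\cup D_t$. Indeed, any such superset $U$ satisfies
$$F_n(U\cup U_{t-1})\le F_n(U)+F_n(U_{t-1})-F_n(U\cap U_{t-1})\le F_n(U).$$
Thus $U_t$ is $n$-closed and $|U_t\setminus T|\le d/\zeta'$. With $A_t=U_t\setminus U_{t-1}$,
$$\Lambda(D_d)=\sum_{t\le d}\kappa_n(A_t\mid U_{t-1}),$$
and every term is nonnegative.

Fix $K$. At most $d/(K\zeta')$ of the $A_t$ have size greater than $K$. Given $j_1,\dots,j_{t-1}$, apply Lemma A.2 with $D=U_{t-1}\setminus T$ and $T^\circ=U_{t-1}$. The probability that $j_t\in D'$ is $o(1)$. If $j_t\notin T\cup D'$ and $|A_t|\le K$, then $j_t\in A_t$, and the $t$th term is at least $\Lambda_{j_t}-o(1)$. If $j_t\in T$, then $\Lambda_{j_t}=0$. Hence
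$$\frac1dE\Lambda(D_d)\ge\frac1s\sum_j\Lambda_j-\frac1{K\zeta'}-o(1).$$
Subadditivity of entropy gives $H(\theta_{D_d}\mid\mathcal D,\theta_T)\le\sum_tH(\theta_{j_t}\mid\mathcal D,\theta_T)$ for each realization of the indices. Averaging over them, and letting $K\to\infty$ after $m\to\infty$, we obtain
$$\frac1s\sum_jE(\Gamma_j-\Lambda_j)\ge-o(1).$$

In the other direction, $\Lambda_j$ is attained by adding a set of size at most $1/\zeta'$. Apply Lemma A.4 with $n_1=n$ and $O=(O_T,\theta_T)$. Since $P(\Gamma_j>1+y)\le N^{-y}$, the lemma gives $s^{-1}\sum_jE(\Gamma_j-\Lambda_j)_+\to0$. Together, the two bounds yield
$$\frac1s\sum_jE|\Gamma_j-\Lambda_j|\to0.$$

Now take any list of length at most $sN^x$. Conditioning on $(\mathcal D,\theta_T)$, the expected number of listed causal loci with $\Gamma_j>x+\zeta/2$ is at most $sN^xN^{-x-\zeta/2}=o(s)$. So the list contains only $o_P(s)$ causal loci with $\Lambda_j>x+\zeta$. This proves (a).

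For $j\notin T$ we have $\Lambda_j\ge\zeta'$. The same argument with threshold $\zeta'/2$ proves the second claim of (c). ∎

### A.6 Proof of Proposition 2.2

Conditions (2.2) and (2.3) follow from the bounds in Section 2.1, since the terms meeting $D$ have total variance at most $C|D|/s$. The function $J$ is an increasing convex function of the nondecreasing supermodular function $h^2$. It is therefore nondecreasing and supermodular.

Given $X_T$, the sum $U=\sum_{e\not\subseteq T}f_e$ is centered. Its conditional variance $V$ is bounded and has mean $h^2([s])-h^2(T)$. Changing one genotype changes $V$ by $O(1/s)$, so $\operatorname{Var}V=O(1/s)$.

Only connected $k$-tuples of terms contribute to the conditional $k$th cumulant of $U$. That cumulant is therefore $O_k(s^{1-k/2})$. Along any sequence of sets $T$ and values of $X_T$ for which $V$ converges, $U$ converges in law to a centered normal variable.

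Entropy after adding nondegenerate Gaussian noise is continuous under weak convergence with bounded second moments (Wu and Verdú, 2012). Thus, uniformly in $T$, the conditional differential entropy of $Y$ given $X_T$ is
$$\tfrac12\log[2\pi e\{1-h^2(T)\}]+o(1).$$
This proves the first part of (2.4).

For the second part, write $h^2(B\mid T)=h^2(B\cup T)-h^2(T)$. For every $B$,
$$J(B\mid T)=\frac{h^2(B\mid T)}{2\{1-h^2(T)\}}+O(|B|^2/s^2).$$
For a $K$-packing and the random set $R$ of Lemma A.1, we have $Eh^2(R\mid T)=\delta\sum_Ah^2(A\mid T)+O(\delta^2)$. Hence
$$\delta^{-1}EJ(R\mid T)=\sum_AJ(A\mid T)+O_K(\delta+1/s).$$
Comparison with Lemma A.1(i) gives
$$\Big|\sum_A\{J(A\mid T)-I(A\mid T)\}\Big|\le\omega(\delta)+C_K\delta+o(1)/\delta.$$
Apply this separately to the members with positive and with negative differences, and let $\delta\to0$. ∎

### A.7 Proof of Corollary 2.3

Take $J=I$. By symmetry and supermodularity, $I(T)$ is a convex function of $|T|$, so $F_n$ is concave in $|T|$.

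Suppose that $n\le(1-c)n^*$. Then $F_n(\emptyset)=0$ and $F_n([s])\ge cs$. For large $s$, the minimum over nonempty sets is attained at a singleton, so $\lambda_j(n)=1-nI(X_1;Y)/L$. The same formula holds at $(1+\zeta)n$ for small $\zeta$. Theorem 2.1(a) gives the lower bound.

For the upper bound, Lemma A.1(iii) with $T=\emptyset$ and symmetry show that a causal log likelihood ratio is $nI(X_1;Y)+o_P(L)$. A noncausal likelihood ratio has mean one. Its logarithm exceeds $nI(X_1;Y)-\xi L$ with probability at most $N^\xi e^{-nI(X_1;Y)}$. Apply Markov's inequality to the number of such loci, and let $\xi\to0$. The $s$ causal loci do not affect the exponent, because $\lambda_j(n)\ge c$.

If $n\ge(1+c)n^*$, convexity gives $nI([s]\mid U)\ge(1+c)kL$, where $k=s-|U|$. At most $m^k/k!\le N^ke^s$ supports meet the true support exactly in $U$. The proof of Lemma A.3(ii) now applies to a posterior draw of the support. ∎

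### A.8 Proof of Theorem 2.4

Identify the causal set $S$ with $[s]$, and extend $\beta$ by zero. All bounds below hold with probability tending to one. Put
$$u_1=n/(1+\zeta/3),\qquad u_2=(1-\zeta/2)n,\qquad u_3=(1-\zeta)n.$$
Let $T_2$ be a core at $u_2$, and write $\tau^2=1-\|\beta_{T_2}\|^2$.

By (A.6), the minimum of $\kappa_{u_3}(A\mid T_2)$ over $A\ni j$ is attained by a bounded set. For bounded sets, the cost equals the sum of the nonnegative singleton costs, up to $O(1/s)$. With (A.5), this gives, for $j\notin T_2$,

$$\lambda_j(u_2)-o(1)\le1-\frac{u_3\beta_j^2}{2L\tau^2}\le\lambda_j(u_3)+o(1). \tag{A.10}$$

We use a standard bound (Vershynin, 2018, Theorem 4.6.1). If an $n\times k$ matrix $M$ has independent, centered, isotropic rows of bounded sub-Gaussian norm, then
$$\|M^\top M/n-\mathrm{Id}\|\le C\max(\delta,\delta^2),\qquad \delta=(\sqrt k+t)/\sqrt n,$$
with probability at least $1-2e^{-t^2}$. A union bound gives two consequences. First, every submatrix with $O(s)$ columns has norm $O(\sqrt n)$. Second, the causal columns, the noise vector and any $o(s)$ other columns have normalized Gram matrix $\mathrm{Id}+o(1)$, uniformly.

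*Step 1: the fitted set.* Comparison with $B=\emptyset$ in (2.6) gives $|\hat B|=O(s)$. In this range, $|B|\log(em/|B|)=|B|L+O(s)$.

For fixed $B$, $b$ and $t$, put $T=B\cap S$ and $k=|B\setminus S|$. The ratio of the $N(\mathbf Xb,t\,\mathrm{Id})$ density at $\mathbf Y$ to $\prod_ip(Y^i\mid X_T^i)$ has mean at most one. There are at most $N^ke^{O(s)}$ sets $B$ with a given $k$. Nets of mesh $1/L$ for $b$ and for $t\in[c/2,C]$ have size $e^{o(n)}$. By the operator norm bound, rounding to the nets changes log densities by $o(n)$.

The variables $\log p(Y\mid X_T)$ are uniformly sub-exponential, by (A.1) and the bounds $p_Y\le C$ and $\int p_Y^{3/4}\le C$. By (A.2) and Section A.6, their sums over individuals equal $nJ(T)-\frac n2\log(2\pi e)+o(n)$, uniformly in $T$. Markov's inequality and a union bound now give
$$\frac n2\log\max\{\|\mathbf Y-\mathbf Xb\|^2/n,\ c/2\}\ge-nJ(T)-kL-o(n).$$

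So criterion (2.6) is at least
$$(1+\zeta/3)LF_{u_1}(T)+\zeta kL/3-o(n).$$
A core at $u_1$ with its true coefficients achieves $(1+\zeta/3)L\min F_{u_1}+o(n)$. With $\hat T=\hat B\cap S$, it follows that
$$|\hat B\setminus S|=o(s),\qquad F_{u_1}(\hat T)\le\min F_{u_1}+o(s).$$
Moreover, since $T_2$ is a core at $u_2$ and $F_{u_1}$ is submodular,
$$\Big(\frac{u_1}{u_2}-1\Big)|T_2\setminus\hat T|\le F_{u_1}(\hat T\cap T_2)-F_{u_1}(T_2)\le F_{u_1}(\hat T)-F_{u_1}(\hat T\cup T_2)\le o(s).$$
Thus $\hat T$ contains all but $o(s)$ of $T_2$, and $1-\|\beta_{\hat T}\|^2\le\tau^2+o(1)$.

*Step 2: the scores.* The Gram matrix bound gives $\|\mathbf Y-\mathbf Xb\|^2/n=\sigma^2+\|\beta-b\|^2+o(1)$, uniformly over admissible $b$ supported on $\hat B$. Hence $\|\hat b-\beta_{\hat T}\|=o(1)$. Put $\mathbf r_T=\mathbf Y-\mathbf X\beta_T$ and
$$z_v=\frac{\mathbf X_v^\top(\mathbf Y-\mathbf X\hat b)}{\sqrt{2nL}},\qquad z_v^T=\frac{\mathbf X_v^\top\mathbf r_T}{\sqrt{2nL}}.$$
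Over any $s$ loci, the operator norm bound gives $\sum(z_v-z_v^{\hat T})^2=o(s)$. So $z_v-z_v^{\hat T}=o(1)$ at all but $o(s)$ loci in the genome. The Gram matrix bound also gives
$$\sum_{j\in S\setminus\hat T}\big(z_j^{\hat T}-\beta_j\sqrt{n/(2L)}\big)^2=o(s).$$

The claim is trivial for $x<\zeta$, so let $x\ge\zeta$. By (A.10), all but $o(s)$ causal loci with $\lambda_j(u_3)\le x-\zeta$ either lie in $\hat B$ or satisfy
$$|z_j|\ge\tau\sqrt{1-x+\zeta}-o(1).$$

*Step 3: the noncausal loci.* A standardized bounded genotype has log moment generating function at most $t^2/2+Ct^2\min(|t|,1)$. The entries of $\mathbf r_T$ are uniformly sub-Gaussian. By (A.2), uniformly in $T$,
$$\|\mathbf r_T\|^2=n(1-\|\beta_T\|^2)+o(n),\qquad \sum_i(r_T^i)^2\min(|r_T^i|/\sqrt s,1)=o(n).$$

Condition on the causal columns and the noise. Consider any $T$ with $1-\|\beta_T\|^2\le\tau^2+o(1)$. Chernoff's bound, with parameter of order $s^{-1/2}$, gives for each noncausal $v$
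$$P\big\{|z_v^T|>\tau\sqrt{1-x+\zeta/2}\big\}\le N^{x-1-\zeta/2+o(1)}.$$
These events are independent across $v$. More than $sN^x/2$ of them occur with probability at most $2^{-sN^x/2}$, which permits a union bound over all $2^s$ sets $T$.

At most $sN^x/2+O(s)$ loci therefore rank ahead of any locus retained in Step 2. This proves the theorem. ∎

### A.9 Proof of Proposition 3.1

Let $k=|T\setminus\{0\}|$. Then
$$I(T)\le-\tfrac12\log\{1-k/(2s)\}\le k\log2/(2s),$$
so $F_{1.1n}(T)\ge0.2k+1_{\{0\in T\}}$.

If $0\notin T$, the likelihood ratio is the even part of Mehler's Gaussian kernel with squared correlation $\rho^2=k/(2s)$. Its chi-squared divergence is $\rho^4/(1-\rho^4)$. Thus $I(T)=O(s^{-2})$ for $k\le5$. Every nonempty $T$ therefore has $F_{1.1n}(T)\ge1-o(1)$, which proves the first claim.

For a candidate $v$ in window zero, let $\mathbf y_v$ be the entrywise product of its column with $\mathbf Y$. Let $\mathbf X$ hold the $sN$ columns of the other windows. Condition on $\theta$, the traits and window zero. Then $\mathbf X^\top\mathbf y_v/\|\mathbf Y\|$ is Gaussian, with covariance equal to the identity minus a rank-one matrix of norm $1/2$. Its mean has squared norm
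$$\frac{(\mathbf y_v^\top\mathbf Y^\circ)^2}{2\|\mathbf Y\|^2}.$$
For the true candidate, this is $n/2+o_P(n)$. By Hoeffding's inequality, it is $O_P(L)$ uniformly over the false candidates.

The squared norm of the Gaussian vector differs from $sN$ plus this quantity by
$$O_P(\sqrt{sNL}+\sqrt{nL})=o_P(n),$$
uniformly in $v$, because $s\ge N$. Maximizing it therefore locates the switch with probability tending to one.

This recovers $Y^\circ$, a symmetric trait with $n^*=2sL/\log2$ and $nI(X_1;Y^\circ)=L/2+o(L)$. Corollary 2.3 supplies the required list. ∎

## References

Aksoylar, C., G. Atia, and V. Saligrama (2017). Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach. *IEEE Transactions on Information Theory 63*, 749–776.

Bandemer, B., A. El Gamal, and Y.-H. Kim (2015). Optimal achievable rates for interference networks with random codes. *IEEE Transactions on Information Theory 61*, 6536–6549.

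Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory 37*, 1034–1054.

Cai, T. T. and W. Sun (2017). Optimal screening and discovery of sparse signals with applications to multistage high-throughput studies. *Journal of the Royal Statistical Society, Series B 79*, 197–223.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B 70*, 849–911.

Galicza, P. and G. Pete (2024). Sparse reconstruction in spin systems I: iid spins. *Israel Journal of Mathematics 262*.

Jeng, X. J., Y. Hu, Q. Sun, and Y. Li (2024). Weak signal inclusion under dependence and applications in genome-wide association study. *The Annals of Applied Statistics 18*. arXiv:2212.13574.

Jeng, X. J., T. Zhang, and J.-Y. Tzeng (2018). Efficient signal inclusion with genomic applications. arXiv:1805.10570.

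Lee, D., F. Pernice, A. Rajaraman, and I. Zadik (2025). The fundamental limits of recovering planted subgraphs. *Conference on Learning Theory*.

Luneau, C., J. Barbier, and N. Macris (2020). Information theoretic limits of learning a sparse rule. *Advances in Neural Information Processing Systems 33*. arXiv:2006.11313.

Malyutov, M. B. (1978). The separating property of random matrices. *Mathematical Notes 23*, 84–91.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications 19*, 385–403.

Motahari, A. S. and A. K. Khandani (2011). To decode the interference or to consider it as noise. *IEEE Transactions on Information Theory 57*, 1274–1283.

Niles-Weed, J. and I. Zadik (2023). It was "all" for "nothing": Sharp phase transitions for noiseless discrete channels. *IEEE Transactions on Information Theory 69*.

Reeves, G., J. Xu, and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*. arXiv:1903.05046.

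Scarlett, J. and V. Cevher (2017a). Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Transactions on Information Theory 63*, 593–620.

Scarlett, J. and V. Cevher (2017b). How little does non-exact recovery help in group testing? *IEEE International Conference on Acoustics, Speech and Signal Processing*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and S. Verdú (2012). Functional properties of minimum mean-square error and mutual information. *IEEE Transactions on Information Theory 58*, 1289–1301.
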